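# The worst-case growth rate of packet size in robust packetized control of large linear plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large control packets must be when they are sent rarely. The plant is linear, its convex constraints are known only to the cloud, and a round trip succeeds at least every $n$ steps. Some digital feedback keeps a convex set safe for disturbances in a polytope $W$, and the networked loop must do the same for $\rho W$. We prove that the worst-case packet size is $e^{nR(\rho)+o(n)}$ bits, with an explicit exponent $R(\rho)$. This holds when the plant dimension grows faster than $n$, the input word length grows, and both are subexponential in $n$. The exponent is attained by a smart actuator that reweights simulated input trajectories in exact arithmetic. The converse uses exponentially many linear constraints and applies to every actuator law, whatever its computing power. For a fixed plant and $\rho<1$, packets of size polynomial in $n$ suffice.

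## I. Introduction

An offloaded controller can save bandwidth by sending shorter packets or fewer packets. Mingoia, Pezzutto, Barbosa and Umsonst [1] develop both options for packetized model predictive control (MPC) [2], [3], and prove constraint satisfaction for an undisturbed plant. In their 5G experiments, headers dominate the traffic, so the useful saving comes from sending less often. Under congestion, however, halving the rate lowers the number of successful runs from 20 to 12 or 13. They attribute this to model mismatch during open-loop operation. It is therefore natural to ask how much payload restores the robustness lost by sending less often.

Existing designs answer this for particular actuators. Remote tube MPC [4] survives arbitrarily long outages, but its safe region and disturbance tolerance are tied to a local linear gain. Held inputs [5] and affine disturbance feedback [6] also restrict the policy. The scenario tree of Scokaert and Mayne [7] loses nothing, but has $|\mathcal V|^n$ trajectories, where $\mathcal V$ is the vertex set of the disturbance polytope. Data-rate theorems [8] treat a receiver that lacks the state. A smart actuator has the state and lacks the controller.

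This paper finds the optimal trade-off over all actuator laws, in the worst case over large plants. We first construct packets of about $e^{nR(\rho)}$ trajectories that preserve the whole convex safe set of any given feedback, at a fraction $\rho$ of its disturbance level (Theorem 1). We then show that no encoding has a smaller exponent if the actuator does not know the constraints beforehand (Theorems 2 and 3). For a scalar disturbance and $\rho=1/2$, one more step between packets multiplies the size of the full tree by $2$ and that of a pruned tree by at least $1.41$, asymptotically. The optimal factor is about $1.14$.

Several tools are borrowed. Approximating a law by exponentially many weighted samples is the idea of channel resolvability [9] and of importance sampling [10], here with truncated weights [11]. The exponent for a box also governs random $\pm1$ polytopes [12]. We use barycentric spanners [13] to remove the sampling error exactly and causally, as hard constraints require. The converse builds constraint sets from random list-decodable codes [14].

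Section II states the problem and Section III collects background. Section IV constructs the packets. Section V closes the loop over the network and proves the converses. Section VI compares the result with scenario trees.

*Notation:* $\mathbb B$ is the unit ball of $\|\cdot\|_\infty$, and $\operatorname{conv}$ is the convex hull. Sums of sets are Minkowski sums, and $W-W=\{w-w':w,w'\in W\}$. The relative entropy in nats is $\mathrm{KL}(\mu\|\pi)$.

## II. Problem Definition

The plant is
$$x_{t+1}=Ax_t+Bu_t+Ew_t=Fz_t+Ew_t, \tag{1}$$
with $z_t=(x_t,u_t)\in\mathbb R^{n_x+m}$ and $F=[A\ B]$. We fix a polytope $W\subset\mathbb R^d$ with vertex set $\mathcal V$ and the origin in its interior. The constraint is $z_t\in\mathcal Z$, where $\mathcal Z$ is convex.

The benchmark is any digital controller that would be safe if it ran next to the plant. Let $\mathcal A_b$ be the uniform grid of $2^b$ points in $[-1,1]$.

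**Assumption 1.** There are a convex set $\mathcal S$ and a feedback $\kappa:\mathcal S\to\mathcal A_b^m$ such that, for all $x\in\mathcal S$, the pair $(x,\kappa(x))$ belongs to
$$\mathcal G=\{z\in\mathcal Z:\ Fz+EW\subseteq\mathcal S\}.$$

We call $(\mathcal Z,\mathcal S,\kappa)$ a *task*. The set $\mathcal G$ is convex. No regularity of $\kappa$ is needed, so it may be a min-max MPC law with $b$-bit outputs.

The timing follows [1]. The variable $\gamma_t$ equals one if the uplink packet of time $t$ is available for computing the downlink packet $U_{t+1}$. The variable $\theta_{t+1}$ equals one if $U_{t+1}$ reaches the actuator by time $t+1$. Late packets count as lost. A *round trip* occurs at $t$ if $\gamma_t=\theta_{t+1}=1$.

**Assumption 2.** A round trip occurs at $t=0$, and each round trip is followed by another within $n$ steps.

This covers both deliberate rate reduction and bounded bursts of losses.

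The cloud knows the task. An *actuator law* is any deterministic rule that gives $u_t\in\mathbb R^m$, for $t\ge1$, from $z_0,x_1,\dots,x_t$ and the packets received. It may depend on the plant and on $W,\rho,n,b$, but not on the task. Measurements and local arithmetic are exact.

**Problem 1.** For $\rho\in(0,1]$, find the least number $L=L(n,\rho,q,b)$ with the following property. Every plant with $n_x+m\le q$ has an actuator law such that, for every task, some cloud law with $L$-bit downlink packets ensures $z_t\in\mathcal Z$ for all $t$. This must hold for all $z_0\in\mathcal G$, all $w_t\in\rho W$ and all loss patterns allowed by Assumption 2.

At time $t+1$ the actuator can read $Ew_t$ from (1). Admissible disturbances with the same image give the same trajectory, so we treat $w_t$ as known locally from then on.

## III. Preliminaries

### A. Scenarios

Fix a task and $z_0\in\mathcal G$. A *scenario* is a sequence $\sigma=(\sigma_0,\dots,\sigma_{n-1})\in\mathcal V^n$. Its rollout is
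$$z_0^\sigma=z_0,\qquad x^\sigma_{t+1}=Fz_t^\sigma+E\sigma_t,\qquad u^\sigma_{t+1}=\kappa(x^\sigma_{t+1}).$$
Each $z_t^\sigma$ lies in $\mathcal G$ and depends only on $\sigma_0,\dots,\sigma_{t-1}$.

A *scenario packet* lists $M$ scenarios together with their inputs. It takes
$$Mn\,(mb+\lceil\log_2|\mathcal V|\rceil) \tag{2}$$
bits. The actuator recovers the states $x_t^\sigma$ by simulating (1).

The full tree has $M=|\mathcal V|^n$ [7]. Write each $w_t\in W$ as $\sum_v\alpha_t(v)v$ with convex weights, and give the prefix $(\sigma_0,\dots,\sigma_{t-1})$ the weight $\prod_{s<t}\alpha_s(\sigma_s)$. Applying the weighted input keeps $z_t$ equal to the weighted average of the $z_t^\sigma$.

### B. The exponent

Define
$$R(\rho)=\min\Big\{\max_{v\in\mathcal V}\mathrm{KL}(\mu_v\|\pi)\ :\ \mu_v\text{ has mean }\rho v\text{ for each }v\in\mathcal V\Big\}, \tag{3}$$
where $\pi$ and the $\mu_v$ range over probability laws on $\mathcal V$. The minimum is attained by lower semicontinuity. It is positive because the $\mu_v$ have different means, and $R(\rho)\le R(1)=\ln|\mathcal V|$.

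We use the standard formula for the Cramér transform [15, Sec. 2.1]:
$$\min\{\mathrm{KL}(\mu\|\pi):\mu\text{ has mean }w\}
=\sup_{a}\big(a^Tw-\ln\mathbb E_\pi e^{a^T\sigma}\big)
=\sup_{g\text{ affine}}\big(g(w)+1-\mathbb E_\pi e^{g(\sigma)}\big). \tag{4}$$
The last equality follows by optimizing the constant term of $g$.

For $W=[-1,1]^d$, convexity and symmetry show that the uniform $\pi$ is optimal. Then (4) separates by coordinates and gives
$$R(\rho)=\tfrac d2\big[(1+\rho)\ln(1+\rho)+(1-\rho)\ln(1-\rho)\big]=\tfrac d2\rho^2+O(d\rho^4). \tag{5}$$

### C. Two results from convex geometry

The following are needed only for Theorem 4.

*Polytope approximation* [16, Thm. 1.1]. Let $\tau>1$ and $\tau^k\ge6\binom{q+k}{k}^{1/2}$. Every symmetric convex body $\mathcal Z\subset\mathbb R^q$ satisfies $\mathcal P\subseteq\mathcal Z\subseteq\tau\mathcal P$ for some polytope $\mathcal P$ with at most $8\binom{q+k}{k}$ vertices.

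*Restricted isometry* [17]. There is an absolute constant $C$ with the following property. If $N\ge C\ell\ln(eK)$, some $N\times K$ matrix $\Phi$ with entries $\pm N^{-1/2}$ satisfies $\frac12\|\xi\|_2\le\|\Phi\xi\|_2\le\frac32\|\xi\|_2$ for all $\xi$ with at most $\ell$ nonzero entries.

## IV. Reweighted scenario packets

In a tree, weight passes only from a node to its children. Our actuator also moves weight between unrelated scenarios. This violates the dynamics slightly, and a few reserved scenarios cancel the error.

### A. Anchors: exact correction

For $k=1,\dots,n$, let $\mathcal R_k=\{x_k^\sigma:\sigma\in\mathcal V^n\}$. Choose a simplex with vertices in $\mathcal R_k$ that has maximal volume in the affine hull of $\mathcal R_k$. Let $\sigma^{k,j}$, $j=0,\dots,n_x$, be scenarios that reach its vertices at time $k$, and let $\beta_{k,j}$ be the barycentric coordinates. If there are fewer than $n_x+1$ vertices, repeat one and give the copies coordinate zero. We call these $J=n(n_x+1)$ scenarios *anchors* and denote their rollouts by $z_t^{k,j}$.

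Replacing vertex $j$ by $x$ multiplies the volume by $|\beta_{k,j}(x)|$. Maximality therefore gives
$$|\beta_{k,j}(x)|\le1\qquad\text{for all }x\in\operatorname{conv}\mathcal R_k. \tag{6}$$

Suppose that a causal rule maps $\hat w_0,\dots,\hat w_{t-1}$ to a convex combination $\hat z_t=(\hat x_t,\hat u_t)$ of the pairs $z_t^\sigma$ in the packet. Then $\hat z_0=z_0$, and $F\hat z_t+EW\subseteq\operatorname{conv}\mathcal R_{t+1}$.

Fix $\varepsilon\in(0,1)$ and set $c_0^{k,j}=\varepsilon/J$. At time $t+1$ the actuator computes
$$
\begin{aligned}
\hat w_t&=\frac{1}{1-\varepsilon}\Big(w_t-\sum_{k,j}c_t^{k,j}\sigma_t^{k,j}\Big),\\
\Delta_{t+1,j}&=\beta_{t+1,j}(F\hat z_t+E\hat w_t)-\beta_{t+1,j}(\hat x_{t+1}),\\
c_{t+1}^{k,j}&=c_t^{k,j}+(1-\varepsilon)\Delta_{t+1,j}\,\mathbf 1\{k=t+1\},\\
u_{t+1}&=(1-\varepsilon)\hat u_{t+1}+\sum_{k,j}c_{t+1}^{k,j}u_{t+1}^{k,j}.
\end{aligned} \tag{7}
$$

**Lemma 1.** Let $t\le n$. Suppose that $\hat w_s\in W$ and $|\Delta_{s+1,j}|\le\varepsilon/J$ for all $s<t$ and all $j$. Then the $c_t^{k,j}$ are nonnegative, they sum to $\varepsilon$, and
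$$z_t=(1-\varepsilon)\hat z_t+\sum_{k,j}c_t^{k,j}z_t^{k,j}. \tag{8}$$
If $t<n$, then also
$$\hat w_t\in(w_t-\varepsilon W)/(1-\varepsilon). \tag{9}$$

*Proof.* Each anchor weight changes at most once, by at most $\varepsilon/J$, so it stays nonnegative. Barycentric coordinates sum to one, so $\sum_j\Delta_{s+1,j}=0$ and the total weight stays $\varepsilon$. This gives (9).

Identity (8) holds at time zero. If it holds at $s<t$, then (1) and the definition of $\hat w_s$ give
$$x_{s+1}=(1-\varepsilon)(F\hat z_s+E\hat w_s)+\sum_{k,j}c_s^{k,j}x_{s+1}^{k,j}.$$
By the definition of $\Delta_{s+1,j}$,
$$F\hat z_s+E\hat w_s=\hat x_{s+1}+\sum_j\Delta_{s+1,j}\,x_{s+1}^{s+1,j}.$$
Substitution gives the state part of (8) at $s+1$. The input part is the last line of (7). ∎

### B. Particles: approximate prediction

We now build $\hat z_t$. Choose a law $\pi$ on $\mathcal V$ with full support, a set $W'\subseteq W$ and a cap $\bar\Lambda\ge1$. For each $w\in W'$, choose a law $\mu_w$ on $\mathcal V$ with mean $w$. Put $\eta=\varepsilon/(12J)$.

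Let $\mathcal Q$ be a maximal $\eta$-separated subset of $W'$ in the norm with unit ball $W-W$. Comparing volumes gives $|\mathcal Q|\le(3/\eta)^d$. The actuator rounds $\hat w_t\in W'$ to a point $\tilde w_t\in\mathcal Q$ with $\hat w_t-\tilde w_t\in\eta(W-W)$.

Besides the anchors, the packet holds scenarios $\sigma^1,\dots,\sigma^{M_0}$, called *particles*. The actuator sets
$$\Lambda_t(\sigma)=\prod_{s<t}\frac{\mu_{\tilde w_s}(\sigma_s)}{\pi(\sigma_s)},\qquad
\omega_t=\min\{\Lambda_t,\bar\Lambda\},\qquad
\hat z_t=\frac{\sum_i\omega_t(\sigma^i)\,z_t^{\sigma^i}}{\sum_i\omega_t(\sigma^i)}. \tag{10}$$
The cap stops a disturbance that imitates one particle from giving it all the weight. Write $\mu=\bigotimes_s\mu_{\tilde w_s}$.

**Lemma 2.** There are $M_0=\lceil8\bar\Lambda\eta^{-2}nd\ln(3/\eta)\rceil$ particles with the following property. For all $t<n$ and all $\hat w_0,\dots,\hat w_t\in W'$, the condition
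$$\mu(\Lambda_s>\bar\Lambda)\le\eta\qquad\text{for }s\le t+1 \tag{11}$$
implies that $\hat z_t$ and $\hat z_{t+1}$ are well defined and that $|\Delta_{t+1,j}|\le\varepsilon/J$ for all $j$.

*Proof.* Draw the particles independently from $\pi^{\otimes n}$, and fix $\tilde w\in\mathcal Q^n$. Consider the following pairs $(t,f)$:

- for $1\le t\le n$, the functions $f=1$ and $f(\sigma)=\beta_{t,j}(x_t^\sigma)$;
- for $0\le t<n$, the functions $f(\sigma)=\beta_{t+1,j}(Fz_t^\sigma+E\tilde w_t)$.

There are at most $3J$ pairs. Each $f$ depends only on $\sigma_0,\dots,\sigma_{t-1}$, and $|f|\le1$ by (6).

The variable $\omega_tf$ is bounded by $\bar\Lambda$. Its second moment is at most $\bar\Lambda\,\mathbb E_\pi\Lambda_t=\bar\Lambda$. By Bernstein's inequality,
$$\Big|\frac1{M_0}\sum_i\omega_t(\sigma^i)f(\sigma^i)-\mathbb E_\pi[\omega_tf]\Big|\le\eta \tag{12}$$
fails with probability at most $2e^{-M_0\eta^2/(4\bar\Lambda)}\le2(3/\eta)^{-2nd}$. Since $6J\le1/(2\eta)$, the union over all pairs and all $\tilde w\in\mathcal Q^n$ has probability below $1/2$. Fix particles for which (12) always holds. It then does not matter that $\tilde w$ depends on the particles in closed loop.

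Under (11), truncation changes the mean by little:
$$|\mathbb E_\pi[\omega_tf]-\mathbb E_\mu f|\le\mu(\Lambda_t>\bar\Lambda)\le\eta.$$
The sample average in (12) is thus within $2\eta$ of $\mathbb E_\mu f$. Taking $f=1$ shows that the denominator in (10) is positive; at $t=0$ it equals $M_0$. After normalization, the weighted average of $f$ is within $4\eta/(1-2\eta)\le5\eta$ of $\mathbb E_\mu f$. The same holds at time $t+1$.

Under $\mu$, the label $\sigma_t$ has mean $\tilde w_t$. As $\beta_{t+1,j}$ is affine,
$$\mathbb E_\mu\beta_{t+1,j}(x^\sigma_{t+1})=\mathbb E_\mu\beta_{t+1,j}(Fz_t^\sigma+E\tilde w_t).$$
Hence $\beta_{t+1,j}(\hat x_{t+1})$ and $\beta_{t+1,j}(F\hat z_t+E\tilde w_t)$ differ by at most $10\eta$.

By (6), the affine map $w\mapsto\beta_{t+1,j}(F\hat z_t+Ew)$ varies by at most $2$ on $W$. Replacing $\tilde w_t$ by $\hat w_t$ therefore adds at most $2\eta$. The total is $12\eta=\varepsilon/J$. ∎

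### C. Number of scenarios

**Theorem 1.** In each case below there is an actuator law of the form (7) with the following property. For every task and every $z_0\in\mathcal G$, some packet of $M$ scenarios ensures
$$z_t\in\operatorname{conv}\{z_t^\sigma:\sigma\in\mathcal V^n\}\subseteq\mathcal G,\qquad t=1,\dots,n, \tag{13}$$
for all the stated disturbances. Put $\lambda=\ln(2nn_x)$.

(a) For $\rho<1$ and $w_t\in\rho W$, one can take $\ln M\le nR(\rho)+C(\sqrt{n\lambda}+\lambda)$.

(b) For $W=[-1,1]^d$, $\|w_t\|_\infty\le\frac12$ and $\sum_{t<n}\|w_t\|_2^2\le r$, one can take $\ln M\le r+C\ln(2ndn_x)$.

(c) For $\rho<1$ and $w_t\in\rho W$, one can take $\ln M\le Cn_x\lambda$.

The constant $C$ depends only on $W$ and $\rho$ in (a) and (c), and is absolute in (b).

*Proof.* In each case we show that (9) puts $\hat w_t$ in the domain of the rule, and that the rule then gives $|\Delta_{t+1,j}|\le\varepsilon/J$. Lemma 1 and induction on $t$ yield (13). Fix $a\ge1$ with $-W\subseteq aW$.

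(a) Put $\rho'=\rho+(1-\rho)/n$, $W'=\rho'W$ and $\varepsilon=(1-\rho)/((1+a)n)$. Then $\rho+a\varepsilon\le(1-\varepsilon)\rho'$, so (9) gives $\hat w_t\in W'$.

Let $\pi^*,\mu_v^*$ attain (3). Let $\nu$ be uniform on $\mathcal V$, and let $\delta_v$ be the point mass at $v$. Set
$$\pi=(1-\tfrac1n)\pi^*+\tfrac1n\nu,\qquad \mu_{\rho'v}=(1-\tfrac1n)\mu_v^*+\tfrac1n\delta_v.$$
For other $w\in W'$, let $\mu_w$ be a mixture of these laws with mean $w$. Joint convexity gives
$$\mathrm{KL}(\mu_w\|\pi)\le R':=R(\rho)+\tfrac1n\ln|\mathcal V|.$$
Also $\mu_w/\pi\le C_0$, where $C_0$ is the largest of $|\mathcal V|$ and the ratios $\mu_v^*/\pi^*$ on the support of $\pi^*$.

Under $\mu_w$, the variable $X=\ln(\mu_w/\pi)$ satisfies $\mathbb EX\le R'$ and $\mathbb Ee^{|X|}\le C_0+1=:C_1$. For $0<h\le1$ we have $e^{hX}\le1+hX+h^2e^{|X|}$. Independence and Markov's inequality give, for $t\le n$,
$$\mu(\Lambda_t>\bar\Lambda)\le\bar\Lambda^{-h}e^{n(hR'+h^2C_1)}.$$
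Thus (11) holds with
$$\ln\bar\Lambda=nR'+nhC_1+h^{-1}\ln(1/\eta),\qquad h=\min\Big\{1,\sqrt{\ln(1/\eta)/n}\Big\}.$$
Since $\ln(1/\eta)=O(\lambda)$, Lemma 2 gives the bound on $M=M_0+J$.

(b) Take $W'=W$, $\varepsilon=1/(4nd)$, the uniform $\pi$, and $\mu_w(\sigma)=\prod_{k=1}^d(1+w_k\sigma_k)/2$. By (9), each coordinate satisfies $|\hat w_{t,k}|\le|w_{t,k}|+2\varepsilon\le1$. Rounding adds at most $2\eta\le\varepsilon$, so $\tilde w_{t,k}^2\le w_{t,k}^2+6\varepsilon$. Hence
$$\mathbb E_\mu\Lambda_t=\prod_{s<t}\prod_k(1+\tilde w_{s,k}^2)\le e^{r+2}.$$
Condition (11) holds with $\bar\Lambda=e^{r+2}/\eta$, and Lemma 2 applies.

(c) Take $\varepsilon=(1-\rho)/(1+a)$, so that (9) gives $\hat w_t\in W$. Partition $[-1,1]^{n_x+1}$ into cells of side at most $\varepsilon/J$. Assign each point of $\mathcal R_t$ to the cell of its barycentric coordinates. For each $t$ and each occupied cell, put in the packet one scenario that occupies it at time $t$.

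Replace (10) by the following rule. Write $\hat w_t=\sum_v\alpha_vv$ with convex weights. For each $\sigma$ and $v$, move the fraction $\alpha_v$ of the weight of $z_t^\sigma$ to a packet scenario whose state at $t+1$ is in the cell of $Fz_t^\sigma+Ev\in\mathcal R_{t+1}$. Then $|\Delta_{t+1,j}|\le\varepsilon/J$, and $M\le J+n\lceil2J/\varepsilon\rceil^{n_x+1}$. ∎

None of these bounds depends on the eigenvalues of $A$, on the shape of the constraints, or on the distance of $z_0$ from their boundary. In (a) and (b), the main local work per step is to advance $M$ simulations, update their weights and solve one linear system. Part (b) also gives an event-triggered rule: a packet stays valid, for up to $n$ steps, until the measured disturbance energy exceeds $r$.

## V. Packet size over lossy networks

### A. Information sent over the network

The local side sends $X_t=(x_t,u_t)$. On receiving it, the cloud rolls out $\kappa$ from this pair and returns the packet of Theorem 1. For $\rho=1$ it returns the full tree. When a reply arrives, the actuator discards the old packet and resets its weights. Every packet starts from a pair that was actually applied, so no consistency check is needed.

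**Proposition 1.** Let Assumptions 1 and 2 hold, with $z_0\in\mathcal G$ and $w_t\in\rho W$. Then $z_t\in\mathcal G\subseteq\mathcal Z$ for all $t$.

Suppose in addition that $x_0\in\mathcal S$, $u_0=\kappa(x_0)$, and a convex function $V:\mathcal S\to\mathbb R$ satisfies
$$V(Ax+B\kappa(x)+Ew)\le c_1V(x)+c_2$$
on $\mathcal S\times W$, with $0\le c_1<1$. Then
$$V(x_t)\le v_t:=c_1^tV(x_0)+c_2\frac{1-c_1^t}{1-c_1}.$$

*Proof.* A round trip at $s$ with $z_s\in\mathcal G$ gives (13) at times $s+1,\dots,s+n$. The next round trip occurs at one of these times, which proves the first claim.

The sets $\mathcal G_t=\{z\in\mathcal G:V(Fz+Ew)\le v_{t+1}\ \forall w\in W\}$ are convex, and $z_0\in\mathcal G_0$. A rollout that starts in $\mathcal G_s$ at time $s$ lies in $\mathcal G_t$ at each later time $t$. By (13), so does $z_t$. ∎

Thus a convex Lyapunov bound on the tracking error of $\kappa$ carries over unchanged.

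### B. A lower bound for every actuator

**Theorem 2.** Fix $\rho\in(0,1]$ and $0<\varepsilon<R(\rho)/5$. There is a constant $C=C(W,\rho,\varepsilon)$ such that, for $n\ge C$, $q\ge Cn$ and $b\ge C$,
$$L(n,\rho,q,b)\ge\tfrac12e^{n(R(\rho)-5\varepsilon)}.$$
The bound holds even if the constraints are polytopic, $z_0=0$, and safety is required only up to time $n$ when $U_1$ is the only packet received.

*Proof.* Write $R=R(\rho)$. We hide many bits in the constraints, so that each is revealed by the response to one disturbance sequence.

*Step 1: a dual form of $R$.* By (3) and (4), for every $\pi$ there are a vertex $v$ and an affine function $g$ with
$$g(\rho v)+1-\mathbb E_\pi e^{g}>R-\varepsilon.$$
The left side is affine in $\pi$. By compactness, finitely many pairs $(v,g)$ serve all $\pi$. The minimax theorem gives a law $P$ on these pairs with
$$\mathbb E_Pg(\rho v)+1-\chi\ge R-\varepsilon,\qquad \chi=\max_{\sigma\in\mathcal V}\mathbb E_Pe^{g(\sigma)}.$$
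Subtract $\ln\chi$ from every $g$. Using $\ln\chi\le\chi-1$ and the convexity of $e^g$, we obtain
$$\mathbb E_Pg(\rho v)\ge R-\varepsilon,\qquad \mathbb E_Pe^{g(w)}\le1\quad\text{for all }w\in W. \tag{14}$$
Jensen's inequality also gives $\mathbb E_Pg(0)\le0$.

*Step 2: a code.* Draw $\lceil e^{n(R-5\varepsilon)}\rceil$ words $(v^i_t,g^i_t)_{t<n}$, with all letters independent and of law $P$. For $y=(y_0,\dots,y_{n-1})\in W^n$, put
$$h_i(y)=\frac1n\sum_tg_t^i(y_t)-(R-3\varepsilon).$$
For $\sigma\in\mathcal V^n$, define the list $\mathcal I(\sigma)=\{i:h_i(\sigma)>-\varepsilon\}$. By (14) and Markov's inequality, each $i$ belongs to it with probability at most $e^{-n(R-4\varepsilon)}$.

Fix an integer $\ell>\varepsilon^{-1}\ln|\mathcal V|$. The probability that some list has $\ell$ or more elements is at most $|\mathcal V|^n(2e^{-n\varepsilon})^\ell$, which tends to zero.

By the law of large numbers, each word satisfies
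$$h_i(\rho v^i)\ge\varepsilon,\qquad h_i(0)\le0 \tag{15}$$
with probability tending to one. Discard the words that do not. For large $n$, some outcome leaves $K\ge\frac12e^{n(R-5\varepsilon)}$ words that satisfy (15), with all lists shorter than $\ell$. Since $P$ has finite support, there is $\Gamma>0$, independent of $n$, such that $h_i\le\Gamma-\varepsilon$ on $W^n$.

*Step 3: the plant and its tasks.* Hoeffding's inequality and a union bound give vectors $a_1,\dots,a_K\in\{\pm1\}^m$, with $m=O(n)$, such that
$$|a_i^Ta_j|/m\le\varepsilon/(2\ell\Gamma)\qquad\text{for }i\ne j.$$
Let the plant be the delay line $x_t=(w_{t-n},\dots,w_{t-1})$, with $m$ inputs and $B=0$. The set $\mathcal S=W^n$ is invariant. For $\zeta\in\{\pm1\}^K$, define
$$\mathcal Z_\zeta=\Big\{(x,u):\ x\in W^n,\ \|u\|_\infty\le1,\ h_i(x)\le\frac{\ell\Gamma}{m}\zeta_ia_i^Tu\ \text{ for all }i\Big\}. \tag{16}$$

At a vertex $x=\sigma$, take $u=\ell^{-1}\sum_{j\in\mathcal I(\sigma)}\zeta_ja_j$, so that $\|u\|_\infty\le1$. The right side of the $i$th inequality is at least $\Gamma-\varepsilon/2$ if $i\in\mathcal I(\sigma)$, and at least $-\varepsilon/2$ otherwise. All $K$ inequalities therefore hold with slack $\varepsilon/2$.

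By convexity, every $x\in W^n$ has an input with the same slack. Rounding it to $\mathcal A_b^m$ changes each right side by at most $\ell\Gamma2^{1-b}$, which is at most $\varepsilon/2$ for $b\ge C$. This defines a feedback $\kappa_\zeta$ that satisfies Assumption 1. By (15), $z_0=0$ lies in $\mathcal G$ for every $\zeta$.

*Step 4: decoding.* The packet $U_1$ is formed before the cloud sees any disturbance. Let no other packet arrive up to time $n$, as Assumption 2 allows.

The admissible disturbance $w_t=\rho v_t^i$ gives $x_n=\rho v^i$. Safety and (15) then force $\zeta_ia_i^Tu_n>0$. Along this run, $u_n$ depends on $\zeta$ only through $U_1$. Hence $U_1$ determines $\zeta_i$ for every $i$, and it has at least $K$ bits. ∎

Separate state and input constraints, as in [1], give the same bound. It suffices to append a register that stores the previous pair $(x,u)$ and to impose (16) on the register. If the actuator stores task-dependent data in advance, the proof bounds the sum of the stored and transmitted bits.

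### C. The optimal exponent

**Theorem 3.** Fix $W$ and $\rho\in(0,1]$. Let $n\to\infty$ with $q/n\to\infty$, $b\to\infty$ and $\ln(qb)=o(n)$. Then
$$\lim_{n\to\infty}\frac1n\ln L(n,\rho,q,b)=R(\rho).$$

*Proof.* The upper bound follows from (2), Proposition 1 and Theorem 1(a), because $\lambda=o(n)$. For $\rho=1$, use the full tree. The lower bound is Theorem 2 with $\varepsilon$ arbitrarily small. ∎

Some growth of the dimension is necessary: by Theorem 1(c), a fixed plant with $\rho<1$ needs only polynomially many scenarios.

Random losses turn the exponential law into a power law. Suppose that a round trip occurs at $t=0$. For $t\ge1$, let $\gamma_t=\theta_{t+1}$ be independent over time and zero with probability $p\in(0,1)$. Define $L_\delta$ as in Problem 1, but require safety only up to time $T$ and on a set of loss patterns of probability at least $1-\delta$.

**Corollary 1.** Fix $W$, $\rho$ and $p$. Let $\delta\to0$ with $\min\{q,T\}/\ln(1/\delta)\to\infty$, $b\to\infty$ and $qbT=\delta^{-o(1)}$. Then
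$$L_\delta=\delta^{-R(\rho)/\ln(1/p)+o(1)}.$$

*Proof.* For the upper bound, take $n=\lceil\ln(T/\delta)/\ln(1/p)\rceil$. A run of $n$ failures starts by time $T$ with probability at most $Tp^n\le\delta$. On all other patterns the scheme of Section V-A is safe up to time $T$.

For the lower bound, take $n=\lfloor\ln(1/\delta)/\ln(1/p)\rfloor$. The packets $U_2,\dots,U_n$ are all lost with probability $p^{n-1}>\delta$. The loop must therefore be safe up to time $n$ with $U_1$ alone, and Theorem 2 applies. ∎

### D. Small disturbances and long outages

For symmetric problems we can also treat arbitrary ratios of period to dimension, uniformly in $\rho$. Define $L_{\rm sym}\le L$ by restricting Problem 1 to $z_0=0\in\mathcal G$ and to compact sets $\mathcal Z=-\mathcal Z$ with $2^{-b}\mathbb B\subseteq\mathcal Z\subseteq2^b\mathbb B$.

**Theorem 4.** Let $W=[-1,1]^d$ and $0<\rho\le1/30$. There are absolute constants $c,C>0$ such that:

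(a) $\ln L\le\rho^2nd+C\ln(2ndqb)$.

(b) $\ln L_{\rm sym}\le C\rho^2q\ln(1/\rho)+C\ln(2qb)$, even if only the first packet ever arrives. No bound on local computation is claimed here.

(c) If $\rho^2\min\{nd,q\}\ge C$ and $b\ge C\ln q$, then $\ln L_{\rm sym}\ge c\rho^2\min\{nd,q\}$.

*Proof.* (a) Apply Theorem 1(b) with $r=\rho^2nd$, together with (2) and Proposition 1.

(b) We may assume $\rho\ge1/(30\sqrt q)$, since raising $\rho$ to this value affects only the last term of the bound. Put $\tau=1/(2\rho)$ and $k=\lceil800\rho^2q\rceil=O(\rho^2q)$. Then $36e(1+q/k)\le\tau^2$, and so $36\binom{q+k}{k}\le\tau^{2k}$. Section III-C gives a polytope with at most $\rho^{-2k}$ vertices and $2\rho\mathcal Z\subseteq\mathcal P\subseteq\mathcal Z$.

Round the vertices of $\frac34\mathcal P$ with errors in $\frac\rho2 2^{-b}\mathbb B\subseteq\frac\rho2\mathcal Z$. This takes $O(b+\ln(2q))$ bits per coordinate. Comparing support functions shows that the resulting polytope satisfies $\rho\mathcal Z\subseteq\mathcal P'\subseteq\mathcal Z$.

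The cloud sends $\mathcal P'$. The actuator selects any causal law that keeps $z_t\in\mathcal P'$ forever from $z_0=0$ under $\rho W$. One such law exists, namely $u=\rho\kappa(x/\rho)$.

(c) Put $N=\min\{nd,\lfloor q/2\rfloor\}$ and $\ell=\lceil(24/\rho)^2\rceil$. Section III-C gives a restricted isometry $\Phi$ of order $\ell$, with columns $\phi_1,\dots,\phi_K$ and $\ln K\ge c'\rho^2N$ for an absolute $c'>0$. For $\zeta\in\{\pm1\}^K$, let $D_\zeta=\operatorname{diag}(\zeta)$. The next step is a variant of Kashin representation [18].

Split any $\xi\in\mathbb R^K$ into blocks $\xi^0,\xi^1,\dots$ of $\ell$ entries, in order of decreasing magnitude. Then
$$\Sigma:=\sum_{j\ge1}\|\xi^j\|_2\le\|\xi\|_1/\sqrt\ell,\qquad \tfrac12\|\xi^0\|_2\le\|\Phi D_\zeta\xi\|_2+\tfrac32\Sigma.$$
It follows that
$$\|\Phi\xi\|_2\le\tfrac32(\|\xi^0\|_2+\Sigma)\le3\|\Phi D_\zeta\xi\|_2+\tfrac\rho4\|\xi\|_1.$$
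This is an inequality between support functions. It says that every $y$ with $\|y\|_2\le1$ admits $u$ with $\|u\|_2\le1$ and $\|\Phi^Ty-3D_\zeta\Phi^Tu\|_\infty\le\rho/4$.

Let the state hold the $N$ most recent scalar disturbance samples, with $m=N$, $B=0$ and $\mathcal S=[-1,1]^N$. Impose
$$\|x\|_\infty\le1,\qquad\|u\|_\infty\le1,\qquad\|N^{-1/2}\Phi^Tx-3D_\zeta\Phi^Tu\|_\infty\le\rho/2.$$
Taking $y=x/\sqrt N$ gives each $x\in\mathcal S$ an input with slack $\rho/4$ in the last constraint. Rounding costs at most $3\sqrt N\,2^{1-b}\le\rho/4$, by the hypotheses on $\rho$ and $b$. So Assumption 1 holds. The constraint set is symmetric and lies between $2^{-b}\mathbb B$ and $\mathbb B$.

A disturbance with entries $\pm\rho$ produces $x_n=\rho\sqrt N\phi_i$, which forces $3\zeta_i\phi_i^Tu_n\ge\rho/2$. As in Step 4 of Theorem 2, the packet has at least $K$ bits. ∎

In particular, fix $d$ and let $nd\le q\le n^{O(1)}$ and $C\ln q\le b\le n^{O(1)}$. By (a) and (c), packets of size polynomial in $n$ suffice for all tasks exactly when $\rho=O(\sqrt{(\ln n)/n})$.

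## VI. Comparison with scenario trees

Pruning the tree of Section III-A does not reach the optimal exponent. Call an actuator *splitting* if it keeps probability weights on the length-$t$ prefixes of the packet's scenarios, subject to three rules. The weights depend only on $w_0,\dots,w_{t-1}$. Each prefix passes its weight to its own extensions. The weighted mean of the new label $\sigma_t$ equals $w_t$.

**Proposition 2.** Let $W=[-1,1]$. A splitting actuator that handles all $w_t\in\rho W$ for $n$ steps needs $M\ge2^{\rho n}$ scenarios.

*Proof.* Let the $w_t$ be independent and uniform on $\{\pm\rho\}$, and draw $\sigma$ from the final weights. By the first two rules, $w_t$ is independent of $\mathcal H_t=(w_s,\sigma_s)_{s<t}$. Let $p_\pm$ be the probability that $\sigma_t=1$, given $\mathcal H_t$ and $w_t=\pm\rho$. The third rule gives $\mathbb E(p_+-p_-)=\rho$.

Put $\bar p=(p_++p_-)/2$. Its binary entropy, in bits, is at least $2\min\{\bar p,1-\bar p\}\ge p_+-p_-$. With $H$ denoting entropy in bits,
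$$\log_2M\ge H(\sigma)\ge\sum_tH(\sigma_t\mid\mathcal H_t)\ge\rho n.\qquad∎$$

For $d=1$, the function (5) is strictly convex, so $R(\rho)<\rho\ln2$ whenever $0<\rho<1$. Table I shows the gap.

**Table I.** Asymptotic growth factor of the packet per additional step, for a scalar disturbance.

| $\rho$ | Full tree | Splitting actuator, at least $2^\rho$ | Optimum $e^{R(\rho)}$ |
|---|---|---|---|
| 1 | 2 | 2 | 2 |
| 0.5 | 2 | 1.414 | 1.140 |
| 0.1 | 2 | 1.071 | 1.005 |

## VII. Conclusions

For large linear plants with convex constraints known only to the cloud, three facts have been established:

(i) keeping a fraction $\rho$ of the disturbance level with one round trip every $n$ steps costs $e^{nR(\rho)+o(n)}$ bits per packet in the worst case;

(ii) reweighted rollouts attain this exponent and preserve the safe set exactly;

(iii) for a scalar disturbance in $\rho[-1,1]$ with $\rho<1$, splitting weights along a scenario tree has a strictly larger exponent.

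The converses use exponentially many inequalities. This is unavoidable for unrestricted actuators, since a short description of the constraints could simply be transmitted. The prefactors in Theorem 1 are large, the cloud's computation has not been optimized, and no experiments are reported. It remains open whether an inexpensive actuator can attain Theorem 4(b).
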